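# The unbalanced Hitchcock transportation problem in expected time $O(nk+\mathrm{poly}(k))$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a strongly polynomial Las Vegas algorithm for the Hitchcock transportation problem with $n$ sources, $k$ sinks and arbitrary real supplies, demands and costs. Its expected running time is $O(nk+k^7\log^6k)$. For $n\ge k^6\log^6k$ this is linear in the size of the cost matrix, and optimal. A deterministic variant runs in time $O(nk^3\log k)$, which removes the factor $\log n$ from Brenner's bound $O(nk^2(\log n+k\log k))$.

*Keywords:* Hitchcock transportation problem; Minimum cost flow problem; Strongly polynomial algorithm

## 1. Introduction

In the Hitchcock transportation problem, the supplies of $n$ sources must be shipped at minimum cost to $k$ sinks with prescribed demands. Every source can send any amount to every sink. We study the unbalanced case, where $k$ is small compared with $n$. Brenner [3] solved it in time $O(nk^2(\log n+k\log k))$. Our main result (Theorem 13) is a randomized algorithm that always returns an optimum solution and has expected running time
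$$O(nk+k^7\log^6k),$$
with no assumption on the magnitudes of the input numbers. The algorithm eliminates the sources in order of decreasing supply. It predicts the sink of each source with $k-1$ comparisons and checks many predictions at once. Apart from a small set of exceptional sources, a wrong prediction advances one of $\binom k2$ binary searches, so the check rarely fails.

For $n\ge k^6\log^6k$ the bound is $O(nk)$. To our knowledge, this running time was previously reached only for constant $k$ or under restrictions on the input numbers. We also obtain a deterministic $O(nk^3\log k)$ algorithm (Theorem 9). It appears to be the first deterministic algorithm for arbitrary real data that is linear in $n$ and polynomial in $k$. Our hidden constants are large, and we make no claim about practical speed.

Unbalanced instances occur whenever many weighted items are distributed among few locations, for example in VLSI placement [4]. The bound $O(nk)$ cannot be improved. On the instance with unit supplies, equal demands and unit costs, an algorithm must inspect every edge on which it does not place a full unit, since that edge might have cost zero.

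Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 contains the algorithms and their analysis.

## 2. Transportation problems and potentials

The input consists of a set $X$ of $n$ sources with supplies $b(x)>0$, a set $Y=\{1,\dots,k\}$ of sinks with demands $d(j)>0$, and costs $c(x,j)\in\mathbb R$. Total supply equals total demand, and $n\ge k\ge2$. Arithmetic operations, comparisons and fair coin flips take unit time. Logarithms are binary.

The *keys* of a source $x$ are the numbers $\kappa_{ij}(x):=c(x,j)-c(x,i)$ for $i\ne j$. We assume that, for each pair $i\ne j$, different sources have different keys. To achieve this, number the sources $x_1,\dots,x_n$ and add $\eta aj$ to $c(x_a,j)$, where $\eta>0$ is sufficiently small. Our algorithms, and those we cite as subroutines, only add, subtract and compare costs. So $\eta$ can be kept symbolic at constant overhead. The resulting flow is optimal for all small $\eta$, and hence for $\eta=0$.

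We work with a slightly more general problem. An *instance* consists of

- a set $Z\subseteq X$ of sources with positive supplies $b$ and the *edges* $(x,j)\in Z\times Y$ of cost $c(x,j)$,
- demands $d\in\mathbb R^Y$ of arbitrary sign that sum to $b(Z)$,
- a *link* $(i,j)$ of cost $w(i,j)$ for all sinks $i\neq j$, such that no cycle of links has negative cost.

Edges and links are uncapacitated. A *plan* is a nonnegative function $f$ on them with $\sum_jf(x,j)=b(x)$ for all $x\in Z$. Its *load* $\ell_f(j)$ is the net inflow at $j$, and its *error* is $\frac12\|\ell_f-d\|_1$. A *flow* is a plan of error zero.

A *potential* is a vector $\pi\in\mathbb R^Y$ with $\pi_j-\pi_i\le w(i,j)$ for all links. A link is *$\pi$-tight* if equality holds. An edge $(x,i)$ is *$\pi$-tight* if $i$ minimizes $c(x,j)-\pi_j$, that is, if $\pi_j-\pi_i\le\kappa_{ij}(x)$ for all $j\neq i$. A source with several tight edges is *tied*. Since keys are distinct, at most $\binom k2$ sources are tied, and they have at most $k(k-1)$ tight edges in total.

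The pair $(f,\pi)$ is *consistent* if $f$ is positive only on $\pi$-tight edges and links. Let $r_f(i,j)$ be the minimum of

- $w(i,j)$,
- the keys $\kappa_{ij}(x)$ with $f(x,i)>0$,
- $-w(j,i)$, provided that $f(j,i)>0$.

Then consistency means that $\pi_j-\pi_i\le r_f(i,j)$ for all $i\ne j$. A potential is *optimal* if it maximizes the dual objective
$$\sum_jd(j)\pi_j+\sum_{x\in Z}b(x)\min_j\,(c(x,j)-\pi_j).$$
By linear programming duality, a flow and a potential are both optimal if and only if they are consistent. To *solve* an instance means to find such a pair.

We turn the input into an instance by giving all links the same positive cost, larger than every key. No optimum flow uses these links. Otherwise the used links would form a nonempty acyclic graph, so some sink $i$ with a used outgoing link $(i,j)$ would receive flow from a source $x$. For an optimal $\pi$, this gives the contradiction $w(i,j)=\pi_j-\pi_i\le\kappa_{ij}(x)$.

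**Lemma 1.** *Consider an instance with $N$ sources.*

(a) *It can be solved in time $O((N+k)k^2(\log(N+k)+k\log k))$.*

(b) *Given $\pi\in\mathbb R^Y$, we can decide whether $\pi$ is an optimal potential, and if so find an optimum flow, in time $O(Nk+k^4\log^2k)$.*

**Proof.** (a) Let $U:=1+b(Z)+\|d\|_1$. Replace the links leaving $i$ by a source $z_i$ of supply $U$ with $c(z_i,i)=0$ and $c(z_i,j)=w(i,j)$, and add $U$ to $d(i)$. The solutions of this transportation problem correspond to the flows in which at most $U$ leaves each sink. These include all optimum flows with acyclic support. So Brenner's algorithm [3] yields an optimum flow $f$ within the stated time. Shortest path distances with respect to $r_f$ give a potential in time $O(Nk+k^3)$.

(b) We check that $\pi$ is a potential and look for a flow on tight edges and links. The untied sources have no choice. What remains is an uncapacitated flow problem with $O(k^2)$ vertices and arcs, which Orlin's algorithm [13] solves in time $O(k^4\log^2k)$. □

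We also use linear-time selection [2], and the standard fact that $m$ hyperplanes in $\mathbb R^k$ determine at most $(2m+1)^k$ sign vectors in $\{-,0,+\}^m$.

## 3. Previous approaches

Orlin's algorithm [13] solves uncapacitated minimum cost flow problems in time $O(|V|\log|V|\,(|E|+|V|\log|V|))$. Kleinschmidt and Schannath [9] obtained $O(n^2k\log n)$ for transportation problems. For small $k$, the best strongly polynomial bounds known to us are $O(nk^2\log^2n)$ by Tokuyama and Nakano [16] and the bound of Brenner [3]. Our randomized bound improves both once $n$ exceeds $k^5$ by a suitable polylogarithmic factor. For larger $k$ it does not improve on [16]. Our deterministic bound is never worse than Brenner's, and it is better when $\log n$ grows faster than $k\log k$.

The algorithms of Dyer [6], Zemel [18], Megiddo and Tamir [12], and Matsui and Scheifele [11] are linear in $n$ for fixed $k$. Their bounds grow at least exponentially with $k$.

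The closest earlier result is a second, randomized algorithm of Tokuyama and Nakano [16], which extends their work on unit supplies [15]. Its running time depends on the ratio of the largest to the smallest supply. It is $O(nk)$ if this ratio is polynomial in $n$ and $n$ exceeds a fixed power of $k$. Our result removes the condition on the ratio.

For integral data, the algorithms of Chen et al. [5] and Wice [17] take almost linear and nearly linear time, respectively. Their bounds depend on the magnitudes of the numbers, and they exceed $nk$ by an unbounded factor even for small numbers.

Several of our ingredients are known. Contracting edges that carry much flow is the principle of Orlin's algorithm [13], and scaling supplies goes back to Edmonds and Karp [7]. Sampling sources is due to Tokuyama and Nakano [15,16]. From Brenner [3] we take the order of decreasing supply and the heaps indexed by pairs of sinks. Halving arguments for mistake bounds [10] and elimination tournaments of pairwise classifiers [1,14] come from learning theory. Our contribution is to use such predictions to skip almost all scales of the supplies.

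## 4. Our approach

Sections 4.1 and 4.2 provide the common tools. Sections 4.3 and 4.4 give a recursive algorithm, which takes expected time $O(nk)$ when $n$ exceeds a large fixed power of $k$, and its deterministic variant. Sections 4.5 and 4.6 treat the remaining instances, for which we can afford to sort the sources.

### 4.1. Contracting sources

To *contract* a source $x$ into a sink $i$, we delete $x$, subtract $b(x)$ from $d(i)$, and replace $w(i,j)$ by $\min\{w(i,j),\kappa_{ij}(x)\}$ for all $j\ne i$. This takes time $O(k)$. The potentials of the new network are exactly the old potentials for which $(x,i)$ is tight. In particular, no negative cycle arises if all contracted edges are tight for one common potential.

**Lemma 2.** *Let $(f^*,\pi^*)$ solve $I$, and let $I'$ arise from $I$ by contracting sources along $\pi^*$-tight edges. Then $\pi^*$ is optimal for $I'$, and every optimal potential of $I'$ is optimal for $I$. Moreover, $I'$ has an optimum flow that agrees with $f^*$ on all remaining edges.*

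**Proof.** Consider one contraction, of $x$ into $i$. The potentials of $I'$ are potentials of $I$ and include $\pi^*$. On them, the two dual objectives differ by the constant $b(x)c(x,i)$. This proves the first two statements.

For the last one, move the amount $f^*(x,j)$ to the link $(i,j)$ for each $j\neq i$. If this amount is positive, then $\pi^*_j-\pi^*_i=\kappa_{ij}(x)$, so the link is tight in $I'$. Links that were tight remain tight. We obtain a flow of $I'$ that is consistent with $\pi^*$. □

The next lemma identifies tight edges from approximate solutions.

**Lemma 3.** *Let $(f,\pi)$ and $(f',\pi')$ be consistent pairs of one instance with $\|\ell_f-\ell_{f'}\|_1\le2\Delta$, and let $i$ be a sink. Then $f$ carries at most $\Delta$ in total on the edges entering $i$ that are not $\pi'$-tight. The same holds for the links leaving $i$ that are not $\pi'$-tight.*

**Proof.** Replace the demands by $\ell_{f'}$, so that $f'$ and $\pi'$ are optimal. Decompose $f'-f$ into simple paths and cycles that traverse an arc forwards only if $f'>f$ on it, and backwards only if $f'<f$. The paths have total value at most $\Delta$.

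The reduced costs with respect to $\pi$ are nonnegative, and they vanish where $f>0$. Hence every cycle has nonnegative cost. Adding only the paths to $f$ therefore gives an optimum flow, which vanishes on all arcs that are not $\pi'$-tight. So the paths remove all of $f$ from these arcs. A simple path traverses backwards at most one arc entering $i$ and at most one arc leaving $i$. □

Let $H$ be a set of sources with labels $\tau:H\to Y$, and let $s\ge0$. For each pair $i\ne j$, select the $\lfloor s\rfloor$ sources of label $i$ with the smallest keys $\kappa_{ij}$, or all sources of label $i$ if there are fewer. The *fringe* $\mathrm{Fr}(H,\tau,s)$ is the set of selected sources. It has at most $k^2s$ elements and can be computed in time $O(|H|k+k^2)$.

**Lemma 4.** *Suppose that, for each $i$, at most $s$ sources $x\in H$ of label $i$ have an edge $(x,i)$ that is not $\pi$-tight. Then all these sources lie in $\mathrm{Fr}(H,\tau,s)$.*

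**Proof.** If $(x,i)$ is not tight, then $\kappa_{ij}(x)<\pi_j-\pi_i$ for some $j$. The same inequality holds for every source of label $i$ with a smaller key $\kappa_{ij}$. So $x$ is among the first $\lfloor s\rfloor$ of them. □

### 4.2. Predicting tight edges

Fix an optimal potential $\pi^*$, unknown to the algorithm, and put $a_{ij}:=\pi^*_j-\pi^*_i$ for $i<j$. For each such pair, let $P_{ij}\subset\mathbb R$ be a finite set of *pivots*. The pivots cut the line into *cells*, each of which contains its left endpoint but not its right one.

A source $x$ is *critical* if $\kappa_{ij}(x)$ and $a_{ij}$ lie in the same cell for some $i<j$. A source that is not critical has exactly one $\pi^*$-tight edge, and the cells of its keys determine this edge.

The *predictor* maintains an interval $J_{ij}$ for each pair, initially $\mathbb R$. If the interior of $J_{ij}$ contains pivots, let $h_{ij}$ be their median. Otherwise the pair is *exhausted*, and $h_{ij}$ is the left endpoint of $J_{ij}$, possibly $-\infty$.

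Given a source $x$, a *match* between sinks $i<j$ is won by $i$ if $\kappa_{ij}(x)\ge h_{ij}$, and by $j$ otherwise. Sink 1 plays against sink 2, the winner plays against sink 3, and so on. The last winner is the *prediction* $\sigma(x)$. Note that the thresholds $h_{ij}$ need not come from a potential.

The procedure LEARN$(x,y)$ replays the matches of $x$. Suppose that $y$ loses a match between $i<j$ and that this pair is not exhausted. Then LEARN makes an *update*: it intersects $J_{ij}$ with $(-\infty,h_{ij})$ if $y=i$, and with $[h_{ij},\infty)$ if $y=j$.

Predictions and calls of LEARN take time $O(k)$, apart from finding medians. An update at least halves the number of pivots in the interior of $J_{ij}$. So if every pair has at most $P\ge1$ pivots, there are at most
$$\tfrac12k^2(1+\log P)\tag{1}$$
updates, and all medians are found in total time $O(k^2P)$.

**Lemma 5.** *Suppose that LEARN is called only for $\pi^*$-tight edges $(x,y)$. Then $a_{ij}\in J_{ij}$ at all times. If $x$ is not critical and $\sigma(x)\ne y$, then LEARN$(x,y)$ makes an update.*

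**Proof.** Suppose that $y$ loses the match between $i<j$. Since $(x,y)$ is tight,
$$a_{ij}\le\kappa_{ij}(x)<h_{ij}\quad\text{if }y=i,\qquad\qquad h_{ij}\le\kappa_{ij}(x)\le a_{ij}\quad\text{if }y=j.$$
Thus an update keeps $a_{ij}$ in $J_{ij}$. If the pair is exhausted, then $J_{ij}$ is the cell of $a_{ij}$, and $h_{ij}$ is its left endpoint. In that case the first alternative is impossible, and the second makes $x$ critical. □

**Lemma 6.** *Let $S$ contain each source independently with probability $p$, and let $P_{ij}:=\{\kappa_{ij}(x)\mid x\in S\}$. Then the expected number of critical sources is at most $k^2/p$.*

**Proof.** For a fixed pair, walk through the keys from $a_{ij}$ in either direction until a pivot is met. Each of the two walks visits at most $1/p$ keys in expectation. Together they visit all keys in the cell of $a_{ij}$. □

### 4.3. Sketches

Let $K$ be the smallest power of two with $K\ge16k$, and put
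$$L:=K^7,\qquad\varepsilon:=K^{-16}.$$
Consider an instance with $N\ge L$ sources, and fix a solution $(f^*,\pi^*)$. By repeated median splitting, we partition the sources in time $O(N\log k)$ into nonempty *groups* $G_1,\dots,G_L$ of size at most $2N/L$, such that supplies do not increase from one group to the next. Let $\theta_g$ be the smallest supply in $G_g$, and let $T_g:=G_{g+1}\cup\dots\cup G_L$.

A *sketch* consists of a set $S$ of sources with new supplies $\tilde b$, together with at most $K^{41}$ pivots for each pair. It is *good* if the following conditions hold.

- **(S1)** At most $\varepsilon N$ sources are critical.
- **(S2)** For each $g$, the supplies $\tilde b$ of $S\cap T_g$ can be sent along $\pi^*$-tight edges so that the vector of amounts received by the sinks is within $\ell_1$-distance $\varepsilon N\theta_g$ of the vector they receive from $T_g$ under $f^*$.

**Lemma 7.** *Let $N>K^{12}q$. A sketch with $|S|\le q$ can be computed*

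(a) *for $q=K^{41}$, in expected time $O(N)$, such that it is good with probability at least $1/2$;*

(b) *for $q=K^{20k+7}$, deterministically in time $O(Nk^2\log k)$, such that it is good.*

**Proof.** (a) Let $p$ be the power of $1/2$ with $K^{40}\le pN<2K^{40}$. Sample $S$ with probability $p$, set $\tilde b:=b/p$, and take the keys of $S$ as pivots. If $|S|>q$, use the empty set instead. By Markov's inequality, this happens with probability at most $2/K\le1/16$. By Lemma 6, the sample violates (S1) with probability at most $k^2/(\varepsilon pN)\le1/16$.

For (S2), let each sampled $x$ send $f^*(x,\cdot)/p$. The difference of the two vectors in (S2) is
$$D_g=\sum_{x\in T_g}\Big(\frac{\mathbf 1_{x\in S}}p-1\Big)f^*(x,\cdot).$$
The summands are independent with mean zero, and $b(x)\le\theta_g$ on $T_g$. Hence
$$\mathbb E\|D_g\|_1^2\le k\,\mathbb E\|D_g\|_2^2\le kN\theta_g^2/p.$$
So (S2) fails for some $g$ with probability at most $Lk/(\varepsilon^2pN)\le k/K\le1/16$.

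(b) Let $m:=\lfloor\varepsilon N/k^2\rfloor$. For each pair, take the keys of ranks $m,2m,\dots$ as pivots. There are at most $K^{18}$ of them, and repeated selection finds them in time $O(N\log k)$. Every cell contains at most $m$ keys, so at most $\varepsilon N/2$ sources are critical.

Call two sources equivalent if they belong to the same group and their keys lie in the same cell for every pair. Binary search and radix sort yield the equivalence classes in time $O(Nk^2\log k)$. Let $S$ contain one source of each class, and give it the total supply of the class.

The cells of $x$ are determined by the position of $c(x,\cdot)\in\mathbb R^k$ relative to the hyperplanes $z_j-z_i=\rho$ with $\rho\in P_{ij}$. There are at most $k^2K^{18}/2$ such hyperplanes, so $|S|\le LK^{20k}=q$.

Send each representative along a $\pi^*$-tight edge. The members of a noncritical class all have the same unique tight sink, so they cause no difference in (S2). The critical sources cause a difference of at most $2(\varepsilon N/2)\theta_g$. □

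### 4.4. The algorithm for very unbalanced instances

The following algorithm has a randomized and a deterministic version, according to the part of Lemma 7 that supplies $q$ and the sketch.

---

**RECURSIVE ALGORITHM**

*Input:* An instance $I$ with $N$ sources.

*Output:* An optimum flow and an optimal potential of $I$.

① IF $N\le K^{12}q$, solve $I$ by Lemma 1(a) and stop.

② Compute the groups and a sketch, and initialize the predictor. Set $I':=I$ and $A:=\emptyset$.

③ FOR $g=1,\dots,L$, perform the following round.

- (a) Set $H:=A\cup G_g$. The sources of $I'$ are $H\cup T_g$. Obtain $I_g$ from $I'$ by replacing $T_g$ with $S\cap T_g$, using the supplies $\tilde b$, and restoring the balance at sink 1.
- (b) Compute $\sigma$ on $H$. In a copy of $I_g$, contract each $x\in H\setminus\mathrm{Fr}(H,\sigma,2k^3\varepsilon N)$ into $\sigma(x)$. If no negative cycle arises, solve the copy recursively and test its potential in $I_g$ by Lemma 1(b).
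- (c) IF (b) has not solved $I_g$, call the round *slow*. If $K^3$ slow rounds have already been completed since ②, go to ②. Otherwise solve $I_g$ recursively.
- (d) Let $(f,\pi)$ be the solution of $I_g$. For $x\in H$, let $\tau(x)$ maximize $f(x,\cdot)$. Set $A:=\mathrm{Fr}(H,\tau,k\varepsilon N)$. For each $x\in H\setminus A$, contract $x$ into $\tau(x)$ in $I'$ and call LEARN$(x,\tau(x))$.

④ Test the last potential $\pi$ in $I$ by Lemma 1(b). If it is optimal, return it with an optimum flow. Otherwise go to ②.

---

A *pass* is the computation from one execution of ② until the next one, or until termination. The edges contracted in (d) are $\pi$-tight, so $I'$ never has a negative cycle, whatever the sketch is.

**Theorem 8.** *The RECURSIVE ALGORITHM returns only optimal solutions, and a pass with a good sketch returns one.*

**Proof.** The first statement follows from the test in ④. For the second, assume that the sketch is good.

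*Claim 1: All edges contracted in (d) are $\pi^*$-tight.*

Suppose that this holds before round $g$. By Lemma 2, $I'$ has a flow that is consistent with $\pi^*$ and agrees with $f^*$ on $T_g$. Replace its part on $T_g$ by the shipment from (S2). The loads change by at most $\varepsilon N\theta_g$ in the $\ell_1$-norm, and the demand of sink 1 changes by at most the same amount. So $I_g$ has a plan of error at most $\varepsilon N\theta_g$ that is consistent with $\pi^*$.

By Lemma 3, $f$ sends at most $\varepsilon N\theta_g$ into each sink along edges that are not $\pi^*$-tight. Every $x\in H$ has $b(x)\ge\theta_g$, and thus $f(x,\tau(x))\ge\theta_g/k$. Hence, for each label, at most $k\varepsilon N$ of the edges $(x,\tau(x))$ are not $\pi^*$-tight. By Lemma 4, their sources belong to the new set $A$. This proves Claim 1.

*Claim 2: Every slow round makes an update.*

Consider a round without an update, and let $A$ be the set computed in its part (d). By Claim 1 and Lemma 5, we have $\sigma(x)=\tau(x)$ for every noncritical $x\in H\setminus A$. Thus $(x,\sigma(x))$ is $\pi$-tight for all but
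$$k^3\varepsilon N+\varepsilon N\le2k^3\varepsilon N$$
sources of $H$. By Lemma 4, all edges contracted in (b) are $\pi$-tight. Since $\pi$ is optimal for $I_g$, Lemma 2 shows that (b) has solved $I_g$. This proves Claim 2.

By (1), there are at most $\frac12k^2(1+41\log K)<K^3$ updates, so the pass is not abandoned in (c). Since $T_L=\emptyset$, the instance $I_L$ is $I'$ at the start of the last round. By Claim 1 and Lemma 2, its optimal potential is optimal for $I$. □

**Theorem 9.** (a) *For $n>K^{53}$, the randomized version solves the Hitchcock transportation problem in expected time $O(nk)$.*

(b) *For all $n\ge k\ge2$, the deterministic version solves it in time $O(nk^3\log k)$. For $n>K^{20k+19}$, it takes time $O(nk^2\log k)$.*

**Proof.** Put $\varphi:=k$ in case (a) and $\varphi:=k^2\log k$ in case (b). Consider one pass with $N>K^{12}q$, whether or not its sketch is good.

We always have $|A|\le k^3\varepsilon N$, so the sets $H$ have total size at most $2N$. Apart from recursive calls and medians, a round takes time $O((|H|+q)k+k^4\log^2k)$. Hence the pass takes expected time at most $C_1N\varphi$ outside the recursive calls, for a constant $C_1$.

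Define the size of a call as its number of sources plus $k$. Part (b) makes at most $L$ calls, each of size at most $2k^5\varepsilon N+2q$. Part (c) makes at most $K^3$ calls, each of size at most $2N/L+k^3\varepsilon N+2q$. Their total size is at most
$$\frac N{K^4}+\frac{2N}{K^5}+\frac{2N}{K^4}+\frac N{K^{10}}+\frac{2N}{K^9}\le\frac N{K^3}.$$

We show by induction that a call with $N$ sources takes expected time at most $C(N+k)k^3\log k$, for a large constant $C$. If $N\le K^{12}q$, then $\log(N+k)=O(k\log k)$, and Lemma 1(a) gives the bound. Otherwise each pass succeeds with probability at least $1/2$. So the expected time is at most
$$2\Big(C_1N\varphi+C\,\frac N{K^3}\,k^3\log k\Big).$$
As $K\ge16k$, this completes the induction for large $C$. The displayed expression is also $O(N\varphi)$, which gives the remaining bounds. The deterministic version needs only one pass per call, so its bounds hold in the worst case. □

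### 4.5. Handling supplies of similar size

From now on, $n$ is the number of sources of the input, and $n\le K^{53}$. Thus $\log n=O(\log k)$, and sorting takes time $O(nk)$. We first give a fast approximate solver.

**Lemma 10.** *Let $\delta>0$. Given an instance with $N\le n$ sources, each of supply at most $n^{10}\delta$, we can compute a consistent pair of error at most $2n\delta$ in expected time $O(Nk+k^4\log^5n)$.*

**Proof.** Compute $\beta_0(x):=\lfloor b(x)/\delta\rfloor$ by binary search, and let $m:=\lceil11\log n\rceil$. For $s=0,\dots,m-1$, obtain $\beta_{s+1}(x)$ by rounding $\beta_s(x)/2$ up or down, independently and with equal probability. Then $\beta_m(x)\le1$ and $\mathbb E\sum_x\beta_m(x)\le1$.

We run phases $s=m,m-1,\dots,0$. Phase $s$ uses the unit $u:=2^s\delta$ and the supplies $u\beta_s(x)$. Whenever supplies change, we restore the balance at sink 1. We maintain a consistent pair $(f,\pi)$ in which the values of $f$ are multiples of $u$, with one exception described below.

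*Augmentations.* Suppose that one sink has an excess of at least $u$ and another has a deficit of at least $u$. Replace $\pi$ by the distances from the first sink with respect to $r_f$, and send $u$ along a shortest path to the second sink. On an arc $(i,j)$ of this path, we increase $f(i,j)$, or move flow from $(x,i)$ to $(x,j)$, or decrease $f(j,i)$, according to the term that attains $r_f(i,j)$. This preserves consistency and lowers the error by $u$. A phase ends when there are no two such sinks. The error is then below $ku$.

For each pair $(i,j)$, we store the keys $\kappa_{ij}(x)$ with $f(x,i)>0$ in a Fibonacci heap [8]. Insertions take constant time, and deletions take amortized time $O(\log n)$. Dijkstra's algorithm, with lengths reduced by the old potential, takes time $O(k^2)$. An augmentation changes $O(k)$ edges, so it takes amortized time $O(k^2\log n)$ in total.

*The first phase.* Solve the instance without sources by Lemma 1(a). Round the values on the links down to multiples of $2^m\delta$, and insert the sources with $\beta_m(x)=1$ on tight edges. The expected error is $O(k^2u)$.

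Every phase starts with error $O(n^2u)$, even in the worst case. So all augmentations together send at most $n^{O(1)}\delta$. A link that initially carries more than twice this bound never runs empty, and we do not round its value. This is the exception mentioned above. The other values can be rounded by binary search.

*Later phases.* At the start of phase $s<m$, the supply of $x$ changes by $u\xi(x)$, where
$$\xi(x):=\beta_s(x)-2\beta_{s+1}(x)\in\{-1,0,1\}.$$
If $x$ already has an edge with positive flow, we apply the change there in constant time. This edge carried at least $2u$, so it stays positive. Otherwise, if $\xi(x)=1$, we insert $x$ on a tight edge in time $O(k)$. This happens at most once for each source.

Let $v_j$ be the sum of the numbers $\xi(x)$ applied at sink $j$. The error grows by at most $u\|v\|_1$. The tied sources contribute at most $k^2$ to $\|v\|_1$. The contribution of the others is at most
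$$\max_{\pi\in\mathbb R^k}\ \max_{\gamma\in\{-1,1\}^k}\ \sum_{x\text{ untied for }\pi}\gamma_{y(x,\pi)}\,\xi(x),$$
where $y(x,\pi)$ is the tight sink of $x$.

The position of $\pi$ relative to the $N\binom k2$ hyperplanes $\pi_j-\pi_i=\kappa_{ij}(x)$ determines the untied sources and their sinks. So the maximum ranges over a fixed family of $n^{O(k)}$ sums. Given $\beta_s$, the variables $\xi(x)$ are independent, have mean zero and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the expected maximum is $O(\sqrt{Nk\log n})$.

Each phase therefore makes $O(\sqrt{Nk\log n}+k^2)$ augmentations in expectation. The total expected time is
$$O\big(N(k+\log n)+(\sqrt{Nk\log n}+k^2)\,k^2\log^2n\big)=O(Nk+k^4\log^5n),$$
by the inequality of the arithmetic and geometric means. Finally, we add the remainders $b(x)-\delta\beta_0(x)<\delta$ on tight edges. The error is then at most $(k+N)\delta\le2n\delta$. □

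### 4.6. The algorithm for moderately unbalanced instances

Partition the sources into *classes* $X_1,\dots,X_R$ as follows. Let $\mu_t$ be the largest supply outside $X_1\cup\dots\cup X_{t-1}$, and let $X_t$ consist of the remaining sources of supply greater than $\mu_t/n^5$. Set $X_t:=\emptyset$ for $t>R$. With
$$\delta_t:=\mu_t/n^{10},\qquad\Delta_t:=3n\delta_t,$$
the supplies in the classes after $X_{t+1}$ are at most $\delta_t$, and
$$b(x)>n^5\delta_t\ge k\Delta_t\qquad\text{for all }x\in X_1\cup\dots\cup X_t.\tag2$$

Consider an instance whose sources lie in classes of index at least $t$. The procedure APPROX$(t)$ omits the classes after $X_{t+1}$, restores the balance at sink 1, and applies Lemma 10 with $\delta=\delta_t$. Adding the omitted sources on tight edges would extend its result to a consistent pair of error at most $\Delta_t$. We use this extension only in the analysis.

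Fix an optimal potential $\pi^*$ of the input. Let $I'$ be the current instance, in which the classes before $X_t$ have been contracted. We use two operations.

**SETTLE$(t)$** runs APPROX$(t)$ on $I'$ and obtains a plan $f$. It contracts each $x\in X_t$ into a sink $\tau(x)$ that maximizes $f(x,\cdot)$, and calls LEARN$(x,\tau(x))$.

**GUESS$(v)$**, for $t\le v\le R$, works on a copy of $I'$. It contracts each $x\in H:=X_t\cup\dots\cup X_v$ into $\sigma(x)$. A link is *new* if this strictly lowers its cost. If a negative cycle arises, GUESS fails. Otherwise it runs APPROX$(v)$ on the copy. It succeeds if, for each sink, the new links leaving that sink carry at most $\Delta_v$ in total, and it fails otherwise.

**Lemma 11.** *Suppose that $I'$ arises from the input by contractions along $\pi^*$-tight edges.*

(i) *All edges contracted by SETTLE$(t)$ are $\pi^*$-tight.*

(ii) *If GUESS$(v)$ succeeds, then $(x,\sigma(x))$ is $\pi^*$-tight for all $x\in H$.*

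(iii) *If GUESS$(v)$ fails, then $H$ contains a critical source or a source $x$ for which $(x,\sigma(x))$ is not $\pi^*$-tight.*

**Proof.** By Lemma 2, $\pi^*$ is optimal for $I'$.

(i) By (2), we have $f(x,\tau(x))\ge b(x)/k>\Delta_t$. Now apply Lemma 3.

(ii) Let $(f,\pi)$ be the extended result of APPROX$(v)$. For each new link $(i,j)$, there is a source $x\in H$ with $\sigma(x)=i$ whose key $\kappa_{ij}(x)$ is the cost of the link. Move the flow of the link to the edge $(x,j)$. Then send the rest of the supply of each $x\in H$ to $\sigma(x)$. By (2), this rest is at least $b(x)-\Delta_v>\Delta_v$.

The edges $(x,\sigma(x))$ are $\pi$-tight because $\pi$ is a potential of the copy. An edge $(x,j)$ that received flow is $\pi$-tight because its link was. So we have a consistent pair of $I'$. The load of each sink $i$ has grown by the supply contracted into $i$, and so has its demand. Hence the error is still at most $\Delta_v$, and Lemma 3 gives the claim.

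(iii) Suppose that $H$ contains no such source. By Lemma 2, the copy has no negative cycle, and $\pi^*$ is optimal for it. No source of $H$ is tied for $\pi^*$, so no new link is $\pi^*$-tight. By Lemma 3, the new links leaving any sink carry at most $\Delta_v$. Thus GUESS succeeds. □

Put $B:=\lceil k^3\log^5n\rceil$.

---

**CLASS ALGORITHM**

*Input:* A Hitchcock transportation problem with $n\le K^{53}$.

*Output:* An optimum flow.

① Sort the sources and form the classes. Choose pivots as in Lemma 6, where $p$ is the power of $1/2$ in $(\frac1{2k},\frac1k]$. Let $I'$ be the input instance, and set $t:=1$.

② WHILE $t\le R$:

- (a) IF $|X_t|+|X_{t+1}|>B$, call SETTLE$(t)$, increase $t$ by one, and start the next iteration.
- (b) Let $v\le R$ be maximal with $|X_t|+\dots+|X_{v+1}|\le B$. IF GUESS$(v)$ succeeds, contract $X_t,\dots,X_v$ in $I'$ as predicted, set $t:=v+1$, and start the next iteration.
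- (c) By binary search, find $v'\in\{t,\dots,v\}$ such that GUESS$(v')$ has failed, and either $v'=t$ or GUESS$(v'-1)$ has succeeded. Contract $X_t,\dots,X_{v'-1}$ in $I'$ as predicted, call SETTLE$(v')$, and set $t:=v'+1$.

③ Solve $I'$, which has no sources left, by Lemma 1(a). Apply Lemma 1(b) to its potential and the input.

---

The binary search in (c) needs no monotonicity. It maintains a lower index at which GUESS has succeeded, initially the placeholder $t-1$, and an upper index at which GUESS has failed.

**Theorem 12.** *The CLASS ALGORITHM always returns an optimum flow.*

**Proof.** By induction and Lemma 11(i) and (ii), every edge contracted in $I'$ is $\pi^*$-tight. By Lemma 2, the potential found in ③ is optimal for the input. □

**Theorem 13.** *The Hitchcock transportation problem with $n\ge k\ge2$ and arbitrary real supplies, demands and costs can be solved by a strongly polynomial Las Vegas algorithm in expected time $O(nk+k^7\log^6k)$.*

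**Proof.** For $n>K^{53}$, apply Theorem 9(a). Otherwise run the CLASS ALGORITHM.

Step ① and all median computations of the predictor take expected time $O(n\log n+k^2pn)=O(nk)$. Step ③ takes time $O(nk+k^4\log^2k)$. By Lemma 10, SETTLE$(t)$ takes expected time $O((|X_t|+|X_{t+1}|+B)k)$. Each call of GUESS made by the algorithm takes expected time $O(Bk)$.

An iteration that ends in (a) takes expected time $O((|X_t|+|X_{t+1}|)k)$. These bounds sum to $O(nk)$.

An iteration that ends in (b) takes expected time $O(Bk)$. Unless it is the last iteration, the maximality of $v$ gives $|X_t|+\dots+|X_{v+2}|>B$. Each class occurs in at most three of these sums. So these iterations take expected time $O(nk+Bk)$ in total.

An iteration that reaches (c) takes expected time $O(Bk\log n)$. We claim that it contracts a critical source or makes an update. Suppose that $X_t,\dots,X_{v'}$ contain no critical source. By Lemma 11(iii), they contain a source $x$ whose predicted edge is not $\pi^*$-tight. By Lemma 11(ii), $x$ lies in $X_{v'}$. So SETTLE$(v')$ finds a tight edge $(x,\tau(x))$ with $\tau(x)\ne\sigma(x)$. Either an earlier call of LEARN in this iteration has already made an update, or LEARN$(x,\tau(x))$ makes one by Lemma 5. This proves the claim.

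By Lemma 6 and (1), the expected number of iterations that reach (c) is therefore at most
$$2k^3+\tfrac12k^2(1+\log n)=O(k^3).$$
The time bound for each call of APPROX holds conditionally on everything that happened before the call. Hence these iterations take expected time $O(k^3\cdot Bk\log n)=O(k^7\log^6k)$.

It remains to check the sizes of the numbers for rational input. Every link cost is a key or the initial link cost, and every potential consists of signed sums of at most $k$ such numbers. Outside the strongly polynomial subroutines of Lemma 1, supplies, demands and flows are only added, subtracted, and scaled by integers of size $n^{O(1)}$. The recursion has depth $O(\log n)$. So all numbers have polynomial encoding length. □

If the ratio of the largest to the smallest supply is $n^{O(1)}$, there are only $O(1)$ classes. Calling SETTLE for each of them lowers the bound of Theorem 13 to $O(nk+k^4\log^5k)$ in the setting of Tokuyama and Nakano [16]. We leave open whether time $O(nk+k^{O(1)})$ can be achieved deterministically for arbitrary real data.
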